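\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Rate--Distance Tradeoff of Generalized LDPC Codes with Long MDS Constituents over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frolov \cite{F} bounded the rate of a generalized LDPC code over $GF(q)$ in terms of its distance and the weight enumerator of the constituent code. We find the best possible bound of this kind for long MDS constituents of rate $R_0$, large fields and Tanner graphs without $4$-cycles. The rate is the true one, so the checks may be linearly dependent. For arbitrary variable degrees and $R_0\ge 1/2$ we determine the whole region of achievable rates and relative distances. In particular, positive relative distance is possible exactly at rates below $R_0/(2-R_0)$. For variable degree two we determine the region for every $R_0$. Here dependent checks are essential: at every positive rate $R$ between $2R_0-1$ and $R_0^2$ the best relative distance is $(1-R_0+\sqrt{R_0^2-R})^2$.
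\end{abstract}

\section{Introduction}
We study how large the minimum distance of a generalized LDPC code \cite{T} over $\F_q$ can be when its rate and the weight enumerator of its constituent codes are given.

Frolov \cite{F} obtained an upper bound for this problem by extending the syndrome counting argument of \cite{BHL}. His proof identifies the redundancy of the code with the total number of checks, and so treats the checks as independent. We ask how far the bound can be improved for MDS constituents, and we do not assume independence. Let $R$ be the true rate, $\delta$ the relative distance and $R_0$ the rate of the constituents. For long MDS constituents the bound of \cite{F} gives no more than $\delta\le 1-R$ (see Section~\ref{sec:num}), and the bound for codes with locality \cite{PKLK} gives $\delta\le 1-R/R_0$.

Codes on graphs and hypergraphs have mostly been studied at the design rate, see \cite{SS,BZ,BMZ} and the upper and lower bounds over $\F_q$ in \cite{FZ}. For variable degree two this rate is $2R_0-1$. Kopparty and Tamo \cite{KT} used dependent checks to get a positive rate and the product distance $(1-R_0)^2$ for every $R_0$, with constituent length and field size polynomial in the code length. The distance of subcodes of a single product code is studied in \cite{BST}.

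We prove two pairs of matching bounds. Both concern Tanner graphs without $4$-cycles and MDS constituents whose length and field size are large but independent of the code length. First we allow arbitrary variable degrees, as in \cite{F}, and find the exact tradeoff for $R_0\ge1/2$ (Theorem~\ref{th:irr}). The main point is the converse, which shows that dependent checks cannot improve on the best choice of degrees. Second we fix the variable degree to be two and find the exact tradeoff for all $R_0$ (Theorem~\ref{th:two}). In this class dependent checks give a whole curve of optimal codes that exceed both the design rate and the product distance. Finally we compare the bounds numerically.

The upper bounds combine shortening on the supports of checks, used in \cite{BHL,PKLK}, with a random ordering argument of the kind used in \cite{TBF}. The lower bounds come from one random construction, which lowers the rate of the constituents of a given code in exchange for distance.

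\section{Generalized LDPC codes}
This section fixes the model and proves the lemmas shared by both theorems.

The Tanner graph has $N$ variable nodes and $M$ check nodes. A check node $\nu$ is adjacent to a set $S_\nu$ of $n_0$ distinct variable nodes. We always assume that there are no $4$-cycles, i.e. that two sets $S_\nu$ share at most one element. Each check node carries a linear MDS $[n_0,k_0]$ code over $\F_q$, and $m_0=n_0-k_0$. These codes may differ from node to node, but they all have the same weight enumerator. The code $\C$ consists of the words that satisfy all the constituents. Its rate is $R(\C)=\dim\C/N$.

Fix $0<R_0<1$ and put
\[
\mu=1-R_0 .
\]
We call a pair $(R,\delta)$ of positive numbers \emph{achievable} if for every $\varepsilon>0$ there are $q$, $n_0>1/\varepsilon$ and $k_0$ with $|k_0/n_0-R_0|<\varepsilon$, for which there exist arbitrarily long codes of rate at least $R-\varepsilon$ and relative distance at least $\delta-\varepsilon$. A limit of achievable pairs with positive coordinates is achievable.

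For a set $T$ of variable nodes, let $\C(T)$ be the subcode supported in $T$ and let $B(T)$ be the set of check nodes adjacent to $T$. The columns of the parity-check matrix indexed by $T$ have rank $\rk T=|T|-\dim\C(T)$. We write $y_+=\max(y,0)$.

\begin{lemma}\label{lem:rank}
For every $T$ and every check node $\nu$,
\[
\rk T\ge \rk(T\setminus S_\nu)+\min(m_0,|T\cap S_\nu|).
\]
Moreover, $\rk T\le\sum_\nu\min(m_0,|T\cap S_\nu|)$.
\end{lemma}
\begin{IEEEproof}
By the MDS property, the $m_0$ rows of node $\nu$ restricted to $T$ have rank $\min(m_0,|T\cap S_\nu|)$. They vanish on $T\setminus S_\nu$. Both claims follow.
\end{IEEEproof}

Let $F$ be a set of check nodes and let $d(x)$ be the number of neighbors of a variable node $x$ in $F$. For $\nu\in F$ define
\[
\Lambda(s)=\frac1N\sum_x s^{d(x)},\qquad
\lambda_\nu(s)=\frac1{n_0}\sum_{x\in S_\nu}s^{d(x)-1}.
\]
In the upper bounds we consider sequences of codes with $n_0\to\infty$, $n_0/N\to0$ and $m_0/n_0\to\mu$. Every achievable pair gives such a sequence.

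\begin{lemma}\label{lem:main}
Let the codes have distance at least $\delta N$. Let $\beta\ge0$ be bounded away from $1$ and let $\Lambda(\beta)\le\delta+o(1)$. Then
\begin{multline}\label{eq:a}
1-R(\C)\ge\Lambda(\beta)\\
+\frac{n_0}{N}\sum_{\nu\in F}\int_\beta^1\min(\mu,\lambda_\nu(s))\,ds-o(1).
\end{multline}
If $F$ contains all the check nodes, then also
\begin{equation}\label{eq:b}
\Lambda(\beta)\le\beta\,\frac{n_0}{N}\sum_{\nu}\min(\mu,\lambda_\nu(\beta))+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Give the nodes of $F$ independent uniform labels $\xi_\nu\in[0,1]$. Let $T_s$ be the set of variable nodes all of whose neighbors in $F$ have labels at most $s$. Then $\E|T_\beta|=\Lambda(\beta)N$. Only variable nodes with a common neighbor are correlated, so
\[
\operatorname{Var}|T_\beta|\le\sum_x n_0\,d(x)\beta^{d(x)}\le\frac{n_0N}{1-\beta}=o(N^2).
\]
Since $\rk T_\beta\ge\min(|T_\beta|,\delta N-1)$, we get
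\begin{equation}\label{eq:Tb}
\E\rk T_\beta\ge\Lambda(\beta)N-o(N).
\end{equation}

The set $T_\beta\cap S_\nu$ is empty unless $\xi_\nu\le\beta$. Given this event, its mean size is $n_0\lambda_\nu(\beta)$. The second part of Lemma~\ref{lem:rank} and Jensen's inequality now give (\ref{eq:b}).

Next let $s$ decrease from $1$ to $\beta$. When $s$ passes $\xi_\nu$, the set $S_\nu$ is removed from $T_s$. With $X_\nu=|T_{\xi_\nu}\cap S_\nu|$, the first part of Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:chain}
(1-R(\C))N\ge\rk T_\beta+\sum_{\nu:\,\xi_\nu>\beta}\min(m_0,X_\nu).
\end{equation}
Given $\xi_\nu=s$, the variable $X_\nu$ has mean $n_0\lambda_\nu(s)$. It is a sum of independent indicators, because there are no $4$-cycles. Every such sum $X$ satisfies
\[
\E\min(m_0,X)\ge(1-m_0^{-1/2})\min(m_0,\E X).
\]
Indeed, after decreasing the probabilities of the indicators we may assume $a=\E X\le m_0$. Then $\operatorname{Var}X\le a$. If $a\ge m_0/4$, we have $\E(X-m_0)_+\le\sqrt a/2\le a/\sqrt{m_0}$. Otherwise the last bound follows from $(X-m_0)_+\le(X-a)^2/(4(m_0-a))$.

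Taking expectations in (\ref{eq:chain}) and using (\ref{eq:Tb}), we obtain (\ref{eq:a}) with a factor $1-o(1)$ in front of the sum. The left side is at most $1$, so this error is an additive $o(1)$.
\end{IEEEproof}

We turn to the construction. A generalized Reed--Solomon (GRS) code of dimension $k$ consists of the words $(a_xf(\alpha_x))_x$ with $\deg f<k$, where the $\alpha_x$ are distinct and the $a_x$ are non-zero. We call a non-empty set $T$ a \emph{stopping set} if $|T\cap S_\nu|>m_0$ for all $\nu\in B(T)$.

\begin{lemma}\label{lem:twist}
Let $\C'$ be a code over $\F_{q'}$ with variable degrees at most $L$ and GRS constituents of dimension $k_0+z\le n_0$. Suppose that $\gamma>0$ and that every stopping set $T$ with $|T|\le\delta N$ satisfies
\begin{equation}\label{eq:slack}
\dim\C'(T)\le z|B(T)|-\gamma N .
\end{equation}
Then over every extension $\F_q$ with $q\ge q_0(n_0,L,\gamma)$ the same graph carries a code with GRS constituents of dimension $k_0$, distance greater than $\delta N$ and dimension at least $\dim\C'-zM$.
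\end{lemma}
\begin{IEEEproof}
Extending the field does not change $\dim\C'(T)$. At each check node $\nu$ choose at random $z$ distinct elements of $\F_q$ that are not evaluation points, and require the local polynomial $f_\nu$ to vanish at them. Dividing by the corresponding linear factors shows that the new constituent is a GRS code of dimension $k_0$. We have added $zM$ linear conditions. The support of a non-zero word of the new code is a stopping set.

Fix a stopping set $T$ with $|T|\le\delta N$. Start from the space $\C'(T)$ and impose the $z|B(T)|$ conditions at the nodes of $B(T)$ one at a time. Say that a step \emph{fails} if the current space contains a word with support exactly $T$ and its dimension does not drop. Such a word has $f_\nu\ne0$, so $f_\nu$ has fewer than $n_0$ roots. Hence, whatever happened before, a step fails with probability at most $n_0/(q-2n_0)$.

If a word with support $T$ survives, then at least $\gamma N$ steps fail, by (\ref{eq:slack}). The probability that this happens for some $T$ is at most
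\[
2^N\,2^{LN}\left(\frac{n_0}{q-2n_0}\right)^{\gamma N},
\]
which is less than $1$ for large $q$.
\end{IEEEproof}

\section{Arbitrary variable degrees}
Here we put no restriction on the variable degrees. For real $\ell>1$ and $j=\lfloor\ell\rfloor$ let
\[
\Lambda_\ell(s)=(j+1-\ell)s^j+(\ell-j)s^{j+1}.
\]
Given $0<R<R_0/(2-R_0)$, put $\rho=1-R$ and $\ell=\rho/\mu$. Then $\ell>1$ and $(2-\ell)_+<\rho<1$. The function $\Lambda_\ell(s)/s$ increases strictly from $(2-\ell)_+$ to $1$ on $(0,1]$. So there is a unique $\beta\in(0,1)$ with
\begin{equation}\label{eq:beta}
\Lambda_\ell(\beta)=\rho\beta .
\end{equation}
We define $\delta_{\rm irr}(R)=\rho\beta$. This function is continuous and tends to $0$ as $R\to R_0/(2-R_0)$. When $\ell$ is an integer it equals $(1-R)^{\ell/(\ell-1)}$.

\begin{theorem}\label{th:irr}
Let $1/2\le R_0<1$. A pair $(R,\delta)$ is achievable if and only if
\[
R<\frac{R_0}{2-R_0}\quad\text{and}\quad\delta\le\delta_{\rm irr}(R).
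\]
The condition is sufficient for every $0<R_0<1$.
\end{theorem}
\begin{IEEEproof}
\textbf{Upper bound.} Suppose that an achievable pair $(R,\delta)$ violates the condition. By continuity there is a positive $R^*<\min(R,R_0/(2-R_0))$ with $\delta^*=\delta_{\rm irr}(R^*)<\delta$. After decreasing $\delta$ slightly, we have $\delta^*<\delta<1$ and a sequence of codes of distance at least $\delta N$. In this part $\rho,\ell,j,\beta$ are the numbers attached to $R^*$. We prove that $1-R(\C)\ge\rho-o(1)$, which contradicts $R>R^*$.

Put $A=1+j(1-\beta)$. The sequence $\beta^i$ is convex, so
\begin{equation}\label{eq:conv}
\beta^{i-j}+i(1-\beta)\ge A\quad\text{for all integers } i\ge0 .
\end{equation}
Equation (\ref{eq:beta}) can be written as
\begin{equation}\label{eq:id}
\delta^*\beta^{-j}+\ell(1-\beta)=A .
\end{equation}
We also need the numbers $D_0=0$ and
\[
D_i=i\int_\beta^1\min(\mu,s^{i-1})\,ds .
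\]
If $\beta^{i-1}\ge\mu$, then $D_i=i\mu(1-\beta)$. Otherwise
\begin{equation}\label{eq:D}
D_i=g(i-1)-\beta^i,\quad g(h)=\mu+\mu h(1-\mu^{1/h}).
\end{equation}
The function $g$ is increasing.

First let $F$ be the set of all check nodes. The distance exceeds one, so all degrees are positive and $\Lambda(s)\le s$. Suppose that $\Lambda(\beta)\ge\delta$, and choose $\beta'\in[\delta,\beta]$ with $\Lambda(\beta')=\delta$. The functions $\lambda_\nu$ are non-decreasing, so (\ref{eq:a}) and (\ref{eq:b}) at $\beta'$ give
\[
1-R(\C)+o(1)\ge\delta+\frac{1-\beta'}{\beta'}\,\delta\ge\frac\delta\beta>\rho .
\]
We may therefore assume $\Lambda(\beta)<\delta$. There are two cases.

\emph{Case 1: $\beta^j\ge\mu$.} Remove nodes from $F$ one at a time. Each removal raises $\Lambda(\beta)$ by at most $n_0/N$, and the final value is $1$. Stop when $\Lambda(\beta)=\delta+o(1)$. We claim that
\begin{equation}\label{eq:case1}
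D_i\ge\mu(A-\beta^{i-j})\quad\text{for all } i\ge0 .
\end{equation}
If $i=0$ or $\beta^{i-1}\ge\mu$, this is (\ref{eq:conv}). Otherwise $i-1>j$, and
\[
D_i\ge g(j)-\beta^i=\mu A+\mu j(\beta-\mu^{1/j})-\beta^i .
\]
Then (\ref{eq:case1}) follows from
\[
\beta^{i-j}(\beta^j-\mu)\le j\beta^{i-1}(\beta-\mu^{1/j})\le\mu j(\beta-\mu^{1/j}).
\]
By concavity of the minimum, the second term on the right of (\ref{eq:a}) is at least $\frac1N\sum_xD_{d(x)}$. Using (\ref{eq:case1}) and (\ref{eq:id}), we obtain
\begin{align*}
1-R(\C)+o(1)&\ge\delta+\mu A-\mu\beta^{-j}\delta\\
&=\rho+(\delta-\delta^*)(1-\mu\beta^{-j})\ge\rho .
\end{align*}

\emph{Case 2: $\beta^j<\mu$.} We keep all the nodes in $F$. Note that
\begin{equation}\label{eq:small}
\beta\le1/2\quad\text{and}\quad\mu\le\beta^{j-1}(1-\beta).
\end{equation}
For $j=1$ this follows from $\beta<\mu\le1/2$, and it is the only place where we use $R_0\ge1/2$. For $j\ge2$ it follows from $\mu>\beta^j\ge\Lambda_\ell(\beta)=\ell\mu\beta\ge2\mu\beta$.

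Define $\theta>0$ and $c$ by
\begin{gather*}
1+\theta=\frac{\mu}{\beta^j(1-\beta)+\mu\beta},\\
c=(1+\theta)\beta^j(1-\beta)=\mu(1-\beta-\theta\beta).
\end{gather*}
Multiplying (\ref{eq:conv}) and (\ref{eq:id}) by $(1+\theta)\beta^j$ gives
\begin{equation}\label{eq:lin}
(1+\theta)\beta^i+ic\ge(1+\theta)\delta^*+\ell c=\rho .
\end{equation}
Combining (\ref{eq:a}) with $\theta$ times (\ref{eq:b}), we get
\begin{equation}\label{eq:lagr}
1-R(\C)+o(1)\ge(1+\theta)\Lambda(\beta)+\frac{n_0}N\sum_\nu J(\lambda_\nu),
\end{equation}
where
\[
J(\lambda)=\int_\beta^1\min(\mu,\lambda(s))\,ds-\theta\beta\min(\mu,\lambda(\beta)).
\]

Put $J_i=\min(c,J(s^{i-1}))$. We claim that $J(\lambda)\ge\sum_ia_iJ_i$ whenever $\lambda(s)=\sum_ia_is^{i-1}$ for a finite probability vector $(a_i)$. If $\lambda(\beta)\ge\mu$, then $J(\lambda)=c$ and the claim holds. On the polytope of probability vectors with $\lambda(\beta)\le\mu$ the function $J$ is concave. Each vertex of this polytope is a unit vector or satisfies $\lambda(\beta)=\mu$. The claim holds at such points, and hence on the whole polytope.

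By (\ref{eq:lagr}) it remains to show that $(1+\theta)\beta^i+iJ_i\ge\rho$ for all $i\ge1$. When $J_i=c$ this is (\ref{eq:lin}), and by (\ref{eq:small}) this covers all $i\le j$. For $i\ge j+1$, formula (\ref{eq:D}) gives
\[
(1+\theta)\beta^i+iJ(s^{i-1})=g(i-1)-\theta(i-1)\beta^i .
\]
The right side is non-decreasing in $i$, because $\beta\le1/2$. So it suffices to prove $J(s^j)\ge c$. Bounding $s^j$ below by its tangent at $\beta$, we have
\begin{align*}
c-J(s^j)&=\int_\beta^1(\mu-s^j)_+\,ds-\theta\beta(\mu-\beta^j)\\
&\le\frac{(\mu-\beta^j)^2}{2j\beta^{j-1}}-\frac{(1-\beta)(\mu-\beta^j)^2}{\beta^{j-1}(1-\beta)+\mu}.
\end{align*}
This is at most $0$ by (\ref{eq:small}). The upper bound is proved.

\textbf{Lower bound.} Now let $\rho,\ell,j,\beta$ be attached to $R$ and let $\delta<\rho\beta$. Fix $\beta_1\in(\delta/\rho,\beta)$, then a small $\eta>0$, and then a large $n_0$ with $k_0=\lfloor R_0n_0\rfloor$. Below, $o(1)$ refers to $M\to\infty$ followed by $n_0\to\infty$.

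Take variable degrees $j$ and $j+1$, with $\Lambda=\Lambda_\ell+o(1)$ coefficientwise. Then $m_0M=(\rho+o(1))N$. The fraction of variable nodes of degree one is $\phi=(2-\ell)_++o(1)$. Give every check node the same number of them, and match the remaining edge sockets uniformly at random. As $M\to\infty$, the numbers of double edges and of $4$-cycles are asymptotically independent Poisson variables with bounded means \cite{Bol,DB}. So with probability bounded away from zero there are none.

For a set $B$ of $bM$ check nodes, let $Y(B)$ count the variable nodes of degree at least two with all their neighbors in $B$. We claim that, with probability tending to one,
\begin{equation}\label{eq:Y}
Y(B)\le(\Lambda(b)-\phi b+\eta b)N\quad\text{for all }B .
\end{equation}
Any $e$ given variable sockets are all matched into $B$ with probability at most $b^e$. Hence for $w\ge1$ the mean of $w^{Y(B)}$ is at most its value for independent indicators with probabilities $b^{d(x)}$, and the Chernoff--Hoeffding upper tail bounds apply. The sum of these probabilities is $(\Lambda(b)-\phi b)N\le b^2N$.

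Put $b_0=\eta^2\mathrm{e}^{-4}$, and take $n_0$ so large that $\eta N\ge2M$. For $b\le b_0$, the probability that some set of size $bM$ violates (\ref{eq:Y}) is at most
\[
(\mathrm{e}/b)^{bM}(\mathrm{e}b/\eta)^{\eta bN}\le(\mathrm{e}^3b/\eta^2)^{bM}.
\]
The sum of these terms over the sizes $bM\ge1$ tends to zero. All larger sets together contribute at most $2^M\exp(-2\eta^2b_0^2N)$, which also tends to zero when $n_0$ is large. So we can fix a graph that satisfies (\ref{eq:Y}) and has no double edges or $4$-cycles.

We apply Lemma~\ref{lem:twist} to $\C'=\F_{q'}^N$, with $q'\ge n_0$ and $z=m_0$. Let $T$ be a stopping set with $|T|\le\delta N$ and $|B(T)|=bM$. Counting the edges at $T$ gives
\[
(\rho-o(1))\,b\le\phi b+(j+1)(b^2+\eta b).
\]
Since $(2-\ell)_+<\rho$ and $\eta$ is small, $b$ is bounded below by a positive constant. If $b\ge\beta_1$, then
\[
m_0|B(T)|-|T|\ge(\rho\beta_1-\delta-o(1))N .
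\]
If $b<\beta_1$, then $|T|\le(\Lambda(b)+\eta b)N$ by (\ref{eq:Y}), and so
\[
m_0|B(T)|-|T|\ge\Bigl(\rho-\frac{\Lambda_\ell(\beta_1)}{\beta_1}-\eta-o(1)\Bigr)bN .
\]
In both cases (\ref{eq:slack}) holds with a constant $\gamma>0$. We obtain codes of distance greater than $\delta N$ and rate at least $1-m_0M/N=R-o(1)$.
\end{IEEEproof}

\section{Variable degree two}
Now every variable node has degree two. The symbols are then the edges of a simple $n_0$-regular graph on the check nodes, and $N=n_0M/2$.

In this class it is not enough to start Lemma~\ref{lem:twist} from the whole space. We need a code $\C'$ with many dependent checks and with small subcodes $\C'(T)$. We obtain it by evaluating modular forms at supersingular points. For curves this idea is due to Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}. We use surfaces, and quote the following known facts about them.

\begin{proposition}\label{prop:surf}
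Let $p\ge5$ be a prime and fix a real quadratic field in which $p$ is inert. For $e\ge1$ choose compatibly a connected component of the Hilbert--Blumenthal moduli surface of this field over $\overline{\F}_p$ with full level $3^e$ structure. Let $X_e$ be a smooth toroidal compactification of it, and let $\omega$ be the determinant of the Hodge bundle.
\begin{enumerate}
\item $X_e$ is a smooth projective surface. It lifts to characteristic zero \textup{\cite{Rap}}, where its irregularity is zero \textup{\cite{vdG}}. Thus $\chi(\mathcal O_{X_e})\ge1$.
\item The Hasse invariant is a section of $\omega^{p-1}$. Its divisor $W_e$ is reduced and avoids the boundary. It is a union of projective lines of self-intersection $-2p$. Its singular points are transversal crossings of two lines, and each line contains $p^2+1$ of them \textup{\cite{BG}}.
\item Away from the boundary, the map $X_e\to X_1$ is finite and \'etale. It pulls back $\omega$ to $\omega$ and $W_1$ to $W_e$ \textup{\cite{Rap}}.
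\item The dual graph of $W_e$ is the quotient of the $(p^2+1)$-regular Bruhat--Tits tree by the principal congruence subgroup of level $3^e$ in a fixed cocompact lattice \textup{\cite{Sta}, \cite[\S4]{KR}}.
\end{enumerate}
\end{proposition}

The subgroups in the last item are nested and normal, with trivial intersection. So the girth of the dual graph tends to infinity with $e$. We take $e$ large, so that the graph is simple. The lines are the check nodes, the crossings are the variable nodes, and $n_0=p^2+1$.

\begin{lemma}\label{lem:base}
Let $3\le a\le p-2$ be an integer. Put $k'=a(p-1)+1$, $u'=1-k'/n_0$ and $\eta=2p/n_0$. The graph carries a code $\C'$ with GRS constituents of dimension $k'$, over a finite field independent of $e$, such that
\[
\dim\C'\ge a(a-2)N/n_0 .
\]
Moreover, if $|T|=t^2N$ with $t>0$ and $|B(T)|=bM$, then
\begin{gather}
t^2\le b(b+\eta),\label{eq:exp}\\
\dim\C'(T)\le(t+\eta-u')_+^2N+n_0 .\label{eq:ghw}
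\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $E$ be a line of $W_e$ and let $K$ be the canonical class. We have $W_e\cdot E=p^2+1-2p=(p-1)^2$. Hence $\omega\cdot E=p-1$, and $\omega$ is nef. Adjunction gives $K\cdot E=2(p-1)$. Summing over the lines, we get $\omega\cdot\omega=M$ and $K\cdot\omega=2M$.

A section of $\omega^a$ on $W_e$ is a collection of sections on the lines that agree at the crossings. On each line $\omega^a$ has degree $k'-1<n_0$. Thus evaluation at the crossings identifies $H^0(W_e,\omega^a)$ with a code $\C'$ whose constituents are GRS codes of dimension $k'$.

Choose coordinates on the lines of $W_1$ with no crossing at infinity, and bases of the fibers of $\omega$ at the crossings. Pull these back to $W_e$. The projective line has no non-trivial connected \'etale covers, so each line of $W_e$ maps isomorphically onto a line of $W_1$. Every constituent is therefore a copy of one of finitely many GRS codes. These are defined over one finite field $\F_{q'}$, and we regard $\C'$ as a code over it. This does not change any dimension.

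The classes $(a-p+1)\omega$ and $K-a\omega$ have negative intersection with $\omega$, so they have no non-zero sections. The first fact shows that restriction from $X_e$ to $W_e$ is injective on sections of $\omega^a$. The second gives $H^2(X_e,\omega^a)=0$ by Serre duality. By Riemann--Roch,
\[
\dim\C'\ge\chi(\mathcal O_{X_e})+\frac{a(a-2)M}2\ge\frac{a(a-2)N}{n_0}.
\]

Let $Z$ be the sum of the lines in $B(T)$. The Hodge index theorem gives
\[
2|T|-2pbM\le Z\cdot Z\le\frac{(Z\cdot\omega)^2}{\omega\cdot\omega}=(p-1)^2b^2M .
\]
Dividing by $n_0M=2N$ gives (\ref{eq:exp}).

The average of $|T\cap S_\nu|$ over $B(T)$ is $n_0t^2/b$. This is at most $n_0(t+\eta)$, trivially if $b\ge t$ and by (\ref{eq:exp}) if $b<t$. Choose $\nu\in B(T)$ with $\tau=|T\cap S_\nu|\le n_0(t+\eta)$. By Lemma~\ref{lem:rank}, removing $S_\nu$ from $T$ lowers $\dim\C'(T)$ by at most
\[
(\tau-u'n_0)_+\le\tau f(t),\qquad f(t)=\Bigl(1-\frac{u'}{t+\eta}\Bigr)_+ .
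\]
Repeat this until $T$ is empty. The steps have size at most $n_0$, and $f$ is non-decreasing with values in $[0,1]$. Comparing the sum with an integral, we get
\[
\dim\C'(T)\le n_0+N\int_0^t2sf(s)\,ds .
\]
Since $sf(s)\le(s+\eta-u')_+$, this proves (\ref{eq:ghw}).
\end{IEEEproof}

\begin{theorem}\label{th:two}
Let $0<R_0<1$. A pair $(R,\delta)$ is achievable by codes of variable degree two if and only if $R\le R_0^2$ and
\[
\delta\le\delta_2(R)=\Bigl(1-R_0+\sqrt{R_0^2-\max(R,2R_0-1)}\Bigr)^2 .
\]
\end{theorem}
\begin{IEEEproof}
\textbf{Upper bound.} Apply (\ref{eq:a}) to the set of all check nodes. Here $\Lambda(s)=s^2$ and $\lambda_\nu(s)=s$. For every fixed $0\le\beta<\sqrt\delta$ we get
\begin{align*}
R(\C)&\le1-\beta^2-2\int_\beta^1\min(\mu,s)\,ds+o(1)\\
&=R_0^2-(\beta-\mu)_+^2+o(1).
\end{align*}
Counting the checks gives $R(\C)\ge2R_0-1-o(1)$, and also $R(\C)\ge R-o(1)$. It remains to let $\beta\to\sqrt\delta$.

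\textbf{Lower bound.} It suffices to treat $(2R_0-1)_+<R<R_0^2$, since the other cases follow by taking limits and decreasing $R$. Define $u\in(0,\mu)$ by $u^2=R-2R_0+1$. Then $\mu^2-u^2=R_0^2-R$. Fix $\beta$ with
\[
\mu<\beta<\mu+\sqrt{\mu^2-u^2}.
\]
We show that $(R,\beta^2)$ is achievable.

Take the code $\C'$ of Lemma~\ref{lem:base} with $a=\lfloor(1-u)p\rfloor$. Put $k_0=\lfloor R_0n_0\rfloor$ and $z=k'-k_0$. Below, $o(1)$ refers to $e\to\infty$ followed by $p\to\infty$. We have $u'=u+o(1)$, $\eta=o(1)$ and $zM=(2(\mu-u)+o(1))N$.

Let $T$ be a stopping set with $|T|=t^2N\le\beta^2N$ and $|B(T)|=bM$. By the definition of a stopping set, $n_0t^2/b>m_0$. So (\ref{eq:exp}) gives $b\ge\mu-o(1)$. Put $b'=\min(b,\beta)$. By (\ref{eq:exp}) again, $t\le b'+\eta$. Now (\ref{eq:ghw}) yields
\begin{align*}
&\frac{z|B(T)|-\dim\C'(T)}{N}\\
&\qquad\ge2(\mu-u)b'-(b'-u)^2-o(1)\\
&\qquad=\mu^2-u^2-(b'-\mu)^2-o(1)\\
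&\qquad\ge\mu^2-u^2-(\beta-\mu)^2-o(1).
\end{align*}
The last expression is bounded below by a positive constant, so Lemma~\ref{lem:twist} applies. Over a field independent of $e$ it gives codes of distance greater than $\beta^2N$ and rate at least
\[
(1-u)^2-2(\mu-u)-o(1)=R-o(1).
\]
\end{IEEEproof}

\begin{remark}
The codes in Theorem~\ref{th:irr} need only their design rate. In Theorem~\ref{th:two} every rate above $2R_0-1$ requires a linear number of dependent checks. For $R_0\le1/2$ this covers the whole curve, along which the relative distance grows from $(1-R_0)^2$ to $1$ while $R_0$ stays fixed.
\end{remark}

\section{Numerical results}\label{sec:num}
We first evaluate the bound of \cite[Theorem~1]{F} in our limit. It reads
\[
R\le1-\max_{\delta/2\le w\le1}\frac{h_q(w)-R_{CW}(q,w,\delta)}{h_{q^{m_0}}(1-p_0(w))}+o(1).
\]
Here $h_Q$ is the $Q$-ary entropy function and $R_{CW}$ is an upper bound on the rate of constant weight codes. The number $p_0(w)$ is the probability that a constituent is satisfied by $q$-ary symmetric noise of density $w$.

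Long MDS codes of rate $R_0$ require $q\to\infty$. The information symbols determine the other $m_0$ symbols, so $p_0(w)\le\max(1-w,w/(q-1))^{m_0}$. Thus the denominator tends to $1$. Averaging over the translates of a Gilbert--Varshamov code shows that the numerator is at most $h_q(\delta)$, which tends to $\delta$. So the bound gives no more than $\delta\le1-R$.

Table~\ref{tab} compares this bound and the locality bound \cite{PKLK} with the exact values for $R_0=3/4$. A dash means that the rate is not achievable. Both earlier bounds are still positive at the threshold rate $0.6$.

\begin{table}[t]
\caption{Earlier upper bounds and exact values, $R_0=3/4$}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$R$ & $1-R$ & $1-R/R_0$ & $\delta_{\rm irr}(R)$ & $\delta_2(R)$\\
\hline\hline
0.25   & 0.7500 & 0.6667 & 0.6495 & 0.2500\\ \hline
0.375  & 0.6250 & 0.5000 & 0.4530 & 0.2500\\ \hline
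0.5    & 0.5000 & 0.3333 & 0.2500 & 0.2500\\ \hline
0.55   & 0.4500 & 0.2667 & 0.1406 & 0.1309\\ \hline
0.5625 & 0.4375 & 0.2500 & 0.1094 & 0.0625\\ \hline
0.58   & 0.4200 & 0.2267 & 0.0618 & --\\ \hline
0.6    & 0.4000 & 0.2000 & 0      & --\\ \hline
\end{tabular}
\end{table}

For a low-rate example take $R_0=0.4$ and variable degree two. The design rate is negative and the product distance is $0.36$. At rates $0.15$, $0.12$ and $0.07$ the best relative distances are $0.49$, $0.64$ and $0.81$.

\section{Conclusion}
For long MDS constituents, large fields and Tanner graphs without $4$-cycles, we found how far the bound of \cite{F} can be improved. The answer is $\delta_{\rm irr}$ for arbitrary variable degrees and $R_0\ge1/2$, and $\delta_2$ for variable degree two and any $R_0$. Both answers hold for the true rate.

The constructions are probabilistic, and the results do not cover short constituents or small fields. We have not proved the converse in Theorem~\ref{th:irr} for $R_0<1/2$ or for graphs with $4$-cycles. The tradeoff for a fixed variable degree greater than two also remains open.

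\end{document}
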